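# The Helly Number of Error Bounds and Proper Pareto Optimality Conditions for Multiobjective Problems with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Many constraint qualifications for multiobjective problems with equilibrium constraints are imposed on the systems obtained by leaving out one objective. We ask how many objectives and constraints have to be examined at a time. Let the data be continuously differentiable on $\mathbb R^n$, let $m$ complementarity pairs be biactive at a feasible point, and put $\mu=\min\{m,n-1\}$. We show that the local error bound modulus is at most the largest modulus of a subsystem with no more than $2^\mu(n-\mu)+\mu$ members, each pair counting as one member. Consequently, a locally Pareto optimal solution is proper Pareto B-stationary whenever all such subsystems that omit an objective have error bounds. This number cannot be lowered for any $n$ and $m$. The main tool is a sharp Helly theorem: every inconsistent finite system of affine complementarity constraints in $\mathbb R^d$ has an inconsistent subsystem with at most $2^d+d$ members.

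**Keywords** Multiobjective problem with equilibrium constraints · Constraint qualification · Error bound · Helly number · Proper Pareto stationarity

**Mathematics Subject Classification** 90C29 · 90C33 · 90C46 · 52A35

## 1 Introduction

Mathematical problems with equilibrium constraints (MPEC) arise when an equilibrium or a lower-level decision enters an optimization model [1]. Near a biactive point, their feasible regions split into many branches, so they need constraint qualifications of their own. The local error bound is a particularly useful one, since it yields both stationarity and exact penalization. See [2–4] for conditions that imply it.

For multiobjective problems with equilibrium constraints (MOPEC), Zhang, Zhang, Lin and Yang [5] obtained stationarity conditions in which every objective has a positive multiplier. They turn all objectives but one into constraints and impose an MPEC-type constraint qualification on each resulting system. This suggests a question: *must these large systems be examined as a whole, or is it enough to examine a bounded number of objectives and constraints at a time?*

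We answer this question exactly for the error bound. Suppose that the data are continuously differentiable, with $n$ variables and $m$ biactive pairs. Then it is enough to examine subsystems with at most

$$2^\mu(n-\mu)+\mu,\qquad \mu:=\min\{m,n-1\},$$

members, and nothing is lost in the error bound constant. In particular, $2^{n-1}+n-1$ members always suffice, however many objectives and complementarity constraints there are. With one member fewer, a Pareto optimal solution need not even be proper Pareto W-stationary. When $n>2m$, this can happen under the MPEC linear independence constraint qualification (MPEC-LICQ). For the Abadie condition, no finite number works.

The closest earlier results are as follows. Without biactive pairs, the residual is a maximum of smooth functions. Li, Meng and Yang [6] computed the error bound modulus of lower-$C^1$ functions, and their formula together with Carathéodory's theorem reduces this case to subsystems with $n+1$ members. Our contribution is the case $m\ge1$. There the residual need not be Clarke regular, and an error bound need not pass to the branches.

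On the combinatorial side, the Helly number of $\mathbb Z^d$ is $2^d$ by the theorem of Doignon, Bell and Scarf [7–9], and that of $\mathbb Z^m\times\mathbb R^k$ is $2^m(k+1)$; see Hoffman [10] and Averkov and Weismantel [11]. Our bound for few pairs, and our first extremal system, parallel these results. For arbitrarily many pairs in $\mathbb R^d$, branching alone gives $2^{d+1}-1$. We reach the exact value $2^d+d$, which appears to be new, by combining three classical devices: Radon's lemma, the dimension count behind Helly theorems for hypersurfaces [12], and Castelnuovo's splitting of a point set by a hyperplane, also known as the Horace method [13].

Section 2 fixes the notation. Section 3 proves the Helly theorems and introduces the corresponding constraint qualification. Section 4 derives the proper Pareto optimality conditions and proves sharpness. Section 5 concludes.

## 2 Preliminaries

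Throughout, $\|\cdot\|$ is the Euclidean norm, $e^i$ is the $i$-th unit vector, $e$ is the vector of ones, and $\mathcal T(X;x^*)$ is the Bouligand tangent cone. A maximum of nonnegative numbers over the empty set is zero. We study the MOPEC

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ \langle G(x),H(x)\rangle=0, \tag{1}$$

where $f=(f_1,\dots,f_r)$ and all functions are continuously differentiable on $\mathbb R^n$, $n\ge1$. Fix a point $x^*$ of the feasible region $\mathcal F$, and put

$$\mathcal I^*:=\{i:G_i(x^*)=0<H_i(x^*)\},\qquad \mathcal K^*:=\{i:H_i(x^*)=0<G_i(x^*)\},$$
$$\mathcal J^*:=\{i:G_i(x^*)=H_i(x^*)=0\}.$$

As in [5], let

$$Q:=\{x\in\mathcal F:f(x)\le f(x^*)\},\qquad Q^k:=\{x\in\mathcal F:f_i(x)\le f_i(x^*)\ \ \forall i\ne k\}.$$

The *active system* $\mathcal A$ has three kinds of members:

- *inequalities* $c(x)\le0$ with residual $\max\{c(x),0\}$, where $c=f_i-f_i(x^*)$, or $c=g_i$ with $g_i(x^*)=0$;
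- *equations* $c(x)=0$ with residual $|c(x)|$, where $c=h_i$, $c=G_i$ with $i\in\mathcal I^*$, or $c=H_i$ with $i\in\mathcal K^*$;
- *pairs* $\min\{G_i(x),H_i(x)\}=0$ with residual $|\min\{G_i(x),H_i(x)\}|$, where $i\in\mathcal J^*$.

The one or two scalar functions occurring in a member are its *components*. They all vanish at $x^*$. We write $\mathcal A^k$ for $\mathcal A$ without the inequality coming from $f_k$.

For $S\subseteq\mathcal A$, let $\rho_S(x)$ be the largest residual of a member of $S$, and let $X_S:=\{x:\rho_S(x)=0\}$. Let $\mathcal L(S)$ be the cone of all $w$ that solve $S$ after each component $c$ is replaced by $\langle\nabla c(x^*),w\rangle$. Near $x^*$, the sets $X_{\mathcal A}$ and $X_{\mathcal A^k}$ coincide with $Q$ and $Q^k$. The cones $\mathcal L(\mathcal A)$ and $\mathcal L(\mathcal A^k)$ are the MOPEC linearized cones of [5].

**Definition 2.1** The *modulus* of $S\subseteq\mathcal A$ is

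$$\kappa(S):=\inf\{\kappa\ge0:\ \operatorname{dist}(x,X_S)\le\kappa\rho_S(x)\text{ for all }x\text{ near }x^*\}\in[0,\infty].$$

We say that $S$ *has an error bound* iff $\kappa(S)<\infty$.

**Definition 2.2** [5]

(a) The MOPEC-ACQ holds at $x^*$ iff $\mathcal L(\mathcal A)=\mathcal T(Q;x^*)$. The MOPEC-GACQ holds iff $\mathcal L(\mathcal A)\subseteq\bigcap_k\mathcal T(Q^k;x^*)$. For $r\ge2$, this inclusion is equivalent to the equality used in [5].

(b) The point $x^*$ is proper Pareto B-stationary iff $\langle\nabla f_k(x^*),w\rangle\ge0$ for all $k$ and all $w\in\mathcal L(\mathcal A^k)$.

(c) The point $x^*$ is proper Pareto W-stationary iff there are multipliers such that

$$\nabla f(x^*)\sigma+\nabla g(x^*)\lambda+\nabla h(x^*)\eta-\nabla G(x^*)u-\nabla H(x^*)v=0,$$
$$\sigma\ge e,\quad\lambda\ge0,\quad\langle g(x^*),\lambda\rangle=0,\quad u_{\mathcal K^*}=0,\quad v_{\mathcal I^*}=0.$$

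It is proper Pareto M-stationary iff they can be chosen so that, for each $i\in\mathcal J^*$, either $u_iv_i=0$ or $u_i,v_i>0$.

We shall use four basic facts.

**Lemma 2.1** (Radon) *An affinely dependent finite set contains two disjoint subsets whose convex hulls meet.*

**Lemma 2.2** [14] *For every consistent finite system of affine equations and inequalities, the distance to the solution set is globally bounded by a constant times the largest residual.*

**Lemma 2.3** [5, Theorem 4.1] *Every proper Pareto B-stationary point is proper Pareto M-stationary.*

**Lemma 2.4** *If $S$ has an error bound, then $\mathcal T(X_S;x^*)=\mathcal L(S)$.*

*Proof* First-order expansion of the components gives $\mathcal T(X_S;x^*)\subseteq\mathcal L(S)$. If $w\in\mathcal L(S)$, then $\rho_S(x^*+tw)=o(t)$ as $t\downarrow0$. Hence $\operatorname{dist}(x^*+tw,X_S)=o(t)$, and $w$ is tangent. □

## 3 Constraint Qualifications of Finite Order for MOPEC

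We first treat affine systems, then pass to smooth systems, and finally apply the result to (1).

A *complementarity set* in an affine space is a set $\{w:\min\{a(w),b(w)\}=0\}$, where $a$ and $b$ are affine functions. Constant functions are allowed, so closed halfspaces and hyperplanes are complementarity sets. For integers $d,m\ge0$, define

$$N(d,m):=2^{\min\{m,d\}}\,(d+1-\min\{m,d\}).$$

Then $N(d,m)\ge d+1$, and $N(d,m)=2N(d-1,m-1)$ when $d,m\ge1$.

For a finite set $P$ and an integer $k$, let

$$\Omega_k(P):=\Big\{\lambda\in\mathbb R^P:\ \sum_{p\in P}\lambda_p\varphi(p)=0\text{ for all polynomials }\varphi\text{ of degree at most }k\Big\},$$

with $\Omega_k(P):=\mathbb R^P$ for $k<0$. Put $\omega_k(P):=\dim\Omega_k(P)$. We use the convention $\binom dj=0$ unless $0\le j\le d$.

**Lemma 3.1** *Let $P$ be a finite subset of a $d$-dimensional affine space $L$. Let $q_1,\dots,q_m$ vanish on $P$, each being a product of two affine functions. Suppose that $P\cap M$ is affinely independent for every affine subspace $M\subseteq L$ on which all $q_i$ vanish identically. Then*

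$$|P|\le N(d,m)\qquad\text{and}\qquad\omega_k(P)\le\sum_{j>k}\binom dj\quad\text{for every integer }k.$$

*Proof* We use induction on $d$ and may assume $P\ne\emptyset$.

Suppose first that all $q_i$ vanish on $L$, as is necessarily the case when $d=0$. Then $P$ is affinely independent, so $|P|\le d+1\le N(d,m)$. Moreover, $\omega_k(P)=0$ for $k\ge1$, $\omega_0(P)\le d\le2^d-1$, and $\omega_k(P)\le d+1\le2^d$ for $k<0$.

Otherwise $d,m\ge1$, and we may assume that $q_m=ab$ does not vanish identically on $L$. Put

$$P':=\{p\in P:a(p)=0\},\qquad P'':=P\setminus P'.$$

These sets lie in $L\cap\{a=0\}$ and $L\cap\{b=0\}$, respectively. Each of the latter sets is empty or has dimension $d-1$, and $q_m$ vanishes on it. Thus the induction hypothesis, with $q_1,\dots,q_{m-1}$, applies to whichever of $P'$ and $P''$ are nonempty. In particular,

$$|P|\le2N(d-1,m-1)=N(d,m).$$

The linear map $\lambda\mapsto(a(p)\lambda_p)_{p\in P''}$ sends $\Omega_k(P)$ into $\Omega_{k-1}(P'')$, and its kernel is a copy of $\Omega_k(P')$. Therefore

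$$\omega_k(P)\le\omega_k(P')+\omega_{k-1}(P'')\le\sum_{j>k}\left[\binom{d-1}{j}+\binom{d-1}{j-1}\right]=\sum_{j>k}\binom dj.\qquad\square$$

**Theorem 3.1** *Consider finitely many convex sets together with at most $m$ complementarity sets in a $d$-dimensional affine space. If this family has empty intersection, then so does a subfamily with at most*

$$N(d,m)+\min\{m,d\}$$

*members, of which at most $N(d,m)$ are among the given convex sets. In particular, $2^d+d$ members always suffice.*

*Proof* Let $K_1,\dots,K_t$ be a minimal subfamily with empty intersection. Choose $p_j\in\bigcap_{i\ne j}K_i$. Then $p_j\notin K_j$, so these points are distinct.

If $K_j=\{\min\{a_j,b_j\}=0\}$ is one of the given complementarity sets, put $q_j:=a_jb_j$. Otherwise put $q_j:=0$. Since $q_i$ vanishes on $K_i$, we have

$$q_i(p_j)=0\qquad(i\ne j). \tag{2}$$

Let $E:=\{j:q_j(p_j)\ne0\}$ and $P:=\{p_j:j\notin E\}$. Then $t=|E|+|P|$ and $|E|\le m$, and every $q_i$ vanishes on $P$.

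We verify the remaining hypothesis of Lemma 3.1. Let all $q_i$ vanish on an affine subspace $M$. For each complementarity set, one of $a_j,b_j$ then vanishes identically on $M$. Hence every $K_j\cap M$ is convex. If $P\cap M$ were affinely dependent, Lemma 2.1 would give two disjoint subsets of it whose convex hulls share a point $w$. For each $j$, one of these subsets omits $p_j$ and so lies in $K_j\cap M$. Thus $w\in K_j$ for every $j$, a contradiction.

Lemma 3.1 now gives $|P|\le N(d,m)$. This bounds the number of the given convex sets in the subfamily, and it shows that

$$t\le N(d,m)+m. \tag{3}$$

Next, evaluate the polynomials of degree at most two on $P$. This linear map has rank $|P|-\omega_2(P)$. Its kernel contains the polynomials $q_j$, $j\in E$, which are linearly independent by (2). Consequently,

$$t=|E|+|P|\le\binom{d+2}{2}+\omega_2(P)\le\binom{d+2}{2}+2^d-1-d-\binom d2=2^d+d. \tag{4}$$

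The assertion follows from (3) if $m\le d$, and from (4) if $m>d$. □

For problem (1) at $x^*$, we write from now on

$$m:=|\mathcal J^*|,\qquad\mu:=\min\{m,n-1\},\qquad N:=N(n-1,m)=2^\mu(n-\mu).$$

A subsystem of $\mathcal A$ is called *small* iff it has at most $N+\mu$ members, of which at most $N$ are not pairs.

**Theorem 3.2** *For all $S_0\subseteq S\subseteq\mathcal A$,*

$$\kappa(S)\le\max\{\kappa(S_0\cup T):\ T\subseteq S\text{ is small}\}. \tag{5}$$

*In particular, $S$ has an error bound if all its small subsystems do.*

*Proof* Let $\bar\kappa$ be the right-hand side of (5), and suppose that $\bar\kappa<\kappa'<\kappa(S)$ for some real $\kappa'$.

*Step 1: choice of base points.* This step is the usual variational argument for error bounds; compare [15]. There are $x^l\to x^*$ with $\operatorname{dist}(x^l,X_S)>\kappa'\rho_S(x^l)$. Let $y^l$ minimize the coercive continuous function $\kappa'\rho_S(\cdot)+\|\cdot-x^l\|$. Then

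$$\|y^l-x^l\|\le\kappa'\rho_S(x^l)<\operatorname{dist}(x^l,X_S).$$

Hence $y^l\to x^*$, and $\varepsilon_l:=\rho_S(y^l)$ is positive and tends to zero. Minimality and the triangle inequality give

$$\kappa'\rho_S(x)+\|x-y^l\|\ge\kappa'\varepsilon_l\qquad\forall x\in\mathbb R^n. \tag{6}$$

Taking $x=x^*$ shows that $\|y^l-x^*\|\ge\kappa'\varepsilon_l$. After passing to a subsequence, we have

$$\frac{y^l-x^*}{\|y^l-x^*\|}\to\xi,\qquad\frac{\varepsilon_l}{\|y^l-x^*\|}\to\tau\in[0,1/\kappa'],\qquad\frac{c(y^l)}{\varepsilon_l}\to\gamma_c\in[-\infty,\infty]$$

for every component $c$ of a member of $S$.

*Step 2: the limit system.* Put $\hat c(w):=\gamma_c+\langle\nabla c(x^*),w\rangle$. By continuous differentiability,

$$\frac{c(y^l+\varepsilon_lw)-c(y^l)}{\varepsilon_l}\to\langle\nabla c(x^*),w\rangle$$

uniformly on bounded sets. Every residual at $y^l$ is at most $\varepsilon_l$. Thus $\gamma_c\le1$ for an inequality, $|\gamma_c|\le1$ for an equation, and $|\min\{\gamma_{G_i},\gamma_{H_i}\}|\le1$ for a pair.

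It follows that, for each $\alpha\in S$, the functions $\rho_{\{\alpha\}}(y^l+\varepsilon_lw)/\varepsilon_l$ converge uniformly on bounded sets to a finite continuous function of $w$. Its zero set $Z_\alpha$ is as follows.

- For an inequality, $Z_\alpha=\{\hat c\le0\}$, which is $\mathbb R^n$ if $\gamma_c=-\infty$.
- For an equation, $Z_\alpha=\{\hat c=0\}$.
- For a pair with two finite constants, $Z_\alpha=\{\min\{\hat G_i,\hat H_i\}=0\}$.
- For a pair with one constant equal to $+\infty$, $Z_\alpha=\{\hat c=0\}=\{\min\{\hat c,1\}=0\}$, where $c$ is the other component.

So pairs give complementarity sets, and all other members give convex sets. Let $B:=\{w:\|w\|<\kappa'\}$. Substituting $x=y^l+\varepsilon_lw$ in (6), dividing by $\varepsilon_l$ and taking limits, we obtain

$$B\cap\bigcap_{\alpha\in S}Z_\alpha=\emptyset. \tag{7}$$

*Step 3: removal of one dimension.* If $\gamma_c$ is finite, computing the limit of $c(y^l)/\|y^l-x^*\|$ in two ways gives $\langle\nabla c(x^*),\xi\rangle=\tau\gamma_c$. Define

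$$\pi(w):=\frac{w-\langle\xi,w\rangle\xi}{1+\tau\langle\xi,w\rangle}\in\xi^\perp\qquad(w\in B).$$

The denominator is positive because $\tau\kappa'\le1$. Hence $\pi$ maps segments onto segments, and $\pi(B)$ is convex. Direct substitution yields

$$\hat c(\pi(w))=\frac{\hat c(w)}{1+\tau\langle\xi,w\rangle}$$

whenever $\gamma_c$ is finite. Membership in $Z_\alpha$ depends only on the signs of these functions. Therefore, for $w\in B$,

$$w\in Z_\alpha\iff\pi(w)\in Z_\alpha. \tag{8}$$

By (7) and (8), the sets $\pi(B)$ and $Z_\alpha\cap\xi^\perp$, $\alpha\in S$, have no common point. Apply Theorem 3.1 in the $(n-1)$-dimensional space $\xi^\perp$ and use (8) again. This gives a small $T\subseteq S$ with

$$B\cap\bigcap_{\alpha\in T}Z_\alpha=\emptyset. \tag{9}$$

*Step 4: contradiction.* Choose $\kappa''$ with $\bar\kappa<\kappa''<\kappa'$. We have $\kappa(S_0\cup T)<\kappa''$ and $\rho_{S_0\cup T}(y^l)\le\varepsilon_l$. For large $l$, there is therefore $w^l$ with

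$$\|w^l\|\le\kappa'',\qquad y^l+\varepsilon_lw^l\in X_{S_0\cup T}.$$

By the uniform convergence in Step 2, any accumulation point of $\{w^l\}$ lies in $B$ and in every $Z_\alpha$, $\alpha\in T$. This contradicts (9). □

*Remark 3.1* Taking for $S_0$ all the active constraints of (1) gives a statement about the objectives alone: if the constraints are always kept, it suffices to examine $N$ objectives at a time.

*Remark 3.2* The hypothesis of Theorem 3.2 does not pass to the branches. Consider the system

$$\min\{x_1,x_2\}=0,\qquad x_1+x_3^2-x_2\le0,$$

whose solution set is $\{x:x_1=0,\ x_2\ge x_3^2\}$. A point with residual $\rho$ satisfies $|x_1|\le2\rho$ and $x_3^2-x_2\le2\rho$. So the system has an error bound at the origin, as does each of its two members. However, the branch with $x_2=0$ and $x_1\ge0$ has solution set $\{0\}$ and residual $x_3^2$ along the third axis. It has no error bound.

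We now introduce the constraint qualification.

**Definition 3.1** Let $s\ge0$ be an integer. The *MOPEC error bound constraint qualification of order $s$*, written MOPEC-EBCQ$(s)$, holds at $x^*$ iff every subsystem of $\mathcal A$ that has at most $s$ members and omits at least one objective has an error bound.

**Theorem 3.3** *Suppose that the* MOPEC-EBCQ$(N+\mu)$ *holds at $x^*$.*

(i) *The* MOPEC-EBCQ *of every order and the* MOPEC-GACQ *hold at $x^*$.*

(ii) *If $r>N$, then $\mathcal A$ has an error bound and the* MOPEC-ACQ *holds at $x^*$.*

*Proof* (i) By Theorem 3.2, every subsystem of every $\mathcal A^k$ has an error bound. Lemma 2.4 gives $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal A^k)=\mathcal T(Q^k;x^*)$ for all $k$.

(ii) If $r>N$, every small subsystem omits an objective. Apply Theorem 3.2 and Lemma 2.4 to $\mathcal A$. □

*Remark 3.3* The MOPEC quasinormality of [5] requires MPEC quasinormality of each $\mathcal A^k$. That property passes to subsystems, since a violating multiplier can be extended by zeros. For continuously differentiable data, it implies a local error bound [3]. We therefore have the following relationships:

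- MOPEC quasinormality ⇒ MOPEC-EBCQ$(N+\mu)$ ⇒ MOPEC-GACQ;
- MOPEC-EBCQ$(N+\mu)$ ⇔ MOPEC-EBCQ$(s)$, for each $s\ge N+\mu$;
- MOPEC-EBCQ$(N+\mu)$ ⇒ MOPEC-ACQ, provided that $r>N$.

## 4 Proper Pareto Stationarities and Sharpness of the Order

We first derive the optimality conditions and then show that the numbers in them cannot be improved.

**Theorem 4.1** *Let $x^*$ be a locally Pareto optimal solution of (1) at which the* MOPEC-EBCQ$(N+\mu)$ *holds.*

(i) *The point $x^*$ is proper Pareto B-stationary and proper Pareto M-stationary.*

(ii) *Let $\kappa_k$ be the largest modulus of a small subsystem of $\mathcal A^k$, and let $M>\kappa_k\|\nabla f_k(x^*)\|$. Then, for all $x\in\mathcal F$ near $x^*$,*

$$f_k(x^*)-f_k(x)\le M\max_{i\ne k}\max\{f_i(x)-f_i(x^*),0\}.$$

*Thus $x^*$ is locally properly Pareto optimal in the sense of Geoffrion* [16].

*Proof* (i) The point $x^*$ locally minimizes $f_k$ on $Q^k$. Hence $\langle\nabla f_k(x^*),w\rangle\ge0$ on $\mathcal T(Q^k;x^*)$. This cone equals $\mathcal L(\mathcal A^k)$ by Theorem 3.2 and Lemma 2.4. M-stationarity follows from Lemma 2.3.

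(ii) We use the standard exact penalty argument. Choose $C>\|\nabla f_k(x^*)\|$ and $\kappa'>\kappa_k$ with $C\kappa'\le M$. Theorem 3.2 gives $\kappa(\mathcal A^k)<\kappa'$. For $x\in\mathcal F$ near $x^*$, let $x'$ be a nearest point of $X_{\mathcal A^k}$. Then $x'$ is near $x^*$ and belongs to $Q^k$, so

$$f_k(x^*)\le f_k(x')\le f_k(x)+C\|x-x'\|\le f_k(x)+M\rho_{\mathcal A^k}(x).$$

Since $x$ is feasible and near $x^*$, only the objectives contribute to $\rho_{\mathcal A^k}(x)$. □

The same number governs B-stationarity itself, without any constraint qualification.

**Theorem 4.2** *A feasible point $x^*$ is proper Pareto B-stationary if and only if, for each $k$, there is a small $T_k\subseteq\mathcal A^k$ such that $\langle\nabla f_k(x^*),w\rangle\ge0$ for all $w\in\mathcal L(T_k)$.*

*Proof* Sufficiency follows from $\mathcal L(\mathcal A^k)\subseteq\mathcal L(T_k)$. For necessity, take $T_k=\emptyset$ if $\nabla f_k(x^*)=0$. Otherwise, the cones $\mathcal L(\{\alpha\})$, $\alpha\in\mathcal A^k$, have no common point in the hyperplane $\langle\nabla f_k(x^*),w\rangle=-1$. Theorem 3.1 gives a small $T_k$ such that $\mathcal L(T_k)$ misses this hyperplane. Since $\mathcal L(T_k)$ is a cone, the assertion follows. □

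To prove sharpness, we construct smooth systems from affine ones. Let $\Sigma$ be a finite system of inequalities and pairs on $\mathbb R^{n-1}$, with affine components $\langle a_c,w\rangle+\gamma_c$.

- A *branch* of $\Sigma$ replaces each pair $\min\{a,b\}=0$ by either $a=0,\ b\ge0$ or $b=0,\ a\ge0$.
- The *cone* of a branch, consistent or not, is its solution set after all $\gamma_c$ are set to zero.
- The *lift* of $\Sigma$ is the system in $(w,z)\in\mathbb R^{n-1}\times\mathbb R$ with components $\langle a_c,w\rangle+\gamma_cz^2$.

**Lemma 4.1** *Suppose that $\Sigma$ is consistent and that the cone of each inconsistent branch is contained in the cone of some consistent branch. Then the lift of $\Sigma$ has an error bound at the origin. This remains true when the inequality $z\le0$ is added.*

*Proof* Let $Z$ and $\rho$ be the solution set and residual of $\Sigma$, and let $\rho_\beta$ be the residual of a branch $\beta$. The identity

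$$|\min\{a,b\}|=\min\{\max\{|a|,-b\},\ \max\{|b|,-a\}\}$$

gives $\rho=\min_\beta\rho_\beta$. For consistent $\beta$, Lemma 2.2 bounds $\operatorname{dist}(\cdot,Z)$ by a multiple of $\rho_\beta$.

Let $\beta$ be inconsistent, with cone $R$. The nonnegative polyhedral convex function $\rho_\beta$ attains its minimum, which is therefore positive. By hypothesis, $\bar w+R\subseteq Z$ for some $\bar w$. Applying Lemma 2.2 to $R$, we get

$$\operatorname{dist}(w,Z)\le\|\bar w\|+\operatorname{dist}(w,R)\le\|\bar w\|+C_1\big(\rho_\beta(w)+\max_c|\gamma_c|\big)\le C_2\rho_\beta(w)$$

for suitable constants. Thus $\operatorname{dist}(w,Z)\le C\rho(w)$ for some $C$ and all $w$.

For fixed $z\ne0$, the lift has residual $z^2\rho(w/z^2)$, and its solutions $w$ form the set $z^2Z$. So $(w,z)$ lies within $C$ times its residual of a solution with the same $z$. The error bound extends to $z=0$ by continuity.

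When $z\le0$ is added, the same argument gives the bound at all points with $z\le0$. For $z>0$, compare $(w,z)$ with $(w,0)$. The distance $z$ between them is at most the residual at $(w,z)$, and the residual is locally Lipschitz. Hence the bound holds near the origin with a larger constant. □

**Lemma 4.2** *Let $n\ge1$ and $m\ge0$, and define $\mu$ and $N$ as above. There is an affine system $\Sigma$ on $\mathbb R^{n-1}$, consisting of $\mu$ pairs and $N$ inequalities, such that*

(a) *$\Sigma$ is inconsistent, and its lift has solution set $\{0\}$;*

(b) *every proper subsystem of $\Sigma$ satisfies the hypotheses of Lemma 4.1.*

*If $n>2m$, the components of the pairs can be taken to be $2m$ distinct coordinates.*

*Proof* Put $\nu:=n-1-\mu$ and $\epsilon:=1/(2n)$, so that $N=2^\mu(\nu+1)$. On $\mathbb R^\nu$, let

$$\ell_j(\zeta):=\zeta_j\quad(1\le j\le\nu),\qquad\ell_0(\zeta):=-\sum_{j=1}^\nu\zeta_j.$$

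These functions sum to zero, and they are all nonpositive only at $\zeta=0$. For $0\le j\le\nu$, define $\zeta^j$ by $\ell_i(\zeta^j)=-\epsilon$ for $i\ne j$. Then $\ell_j(\zeta^j)=\nu\epsilon$. Hence all coordinates of $\zeta^j$ have absolute value at most $1/2$, and

$$\ell_i(\zeta^j)+\epsilon\le1/2\qquad\text{for all }i,j. \tag{10}$$

*First construction.* In the variables $(y,\zeta)\in\mathbb R^\mu\times\mathbb R^\nu$, take the pairs $\min\{y_i,1-y_i\}=0$ and the inequalities

$$\varphi_{b,j}:=\ell_j(\zeta)+\epsilon-\sum_{b_i=0}y_i-\sum_{b_i=1}(1-y_i)\le0,\qquad b\in\{0,1\}^\mu,\ \ 0\le j\le\nu.$$

The pairs force $y=b$ for some $b$, and then $\sum_j\varphi_{b,j}=(\nu+1)\epsilon>0$. So $\Sigma$ is inconsistent, and its lift has no solution with $z\ne0$. At $z=0$, the lift forces $y=0$ and then $\zeta=0$. This proves (a).

By (10), the point $(b,\zeta^j)$ satisfies every member except $\varphi_{b,j}\le0$. The point $(e^i/2,0)$ satisfies every member except the $i$-th pair. Thus every proper subsystem is consistent. All branches of a given subsystem have the same cone, since both alternatives for the $i$-th pair become $y_i=0$. This proves (b).

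*Second construction, for $n>2m$.* Here $\mu=m$. In the variables $(y,y',y'')\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{n-1-2m}$, take the pairs $\min\{y_i,y_i'\}=0$. For $b\in\{-1,1\}^m$ and $0\le j\le\nu$, take

$$\varphi_{b,j}:=\ell_j(y-y'-b,\ y'')+\epsilon-(4m+1)\delta_b\le0,\qquad\delta_b:=\sum_{b_i=1}y_i'+\sum_{b_i=-1}y_i.$$

The branches are indexed by $b$, and branch $b$ requires $y,y'\ge0$ and $\delta_b=0$. There we again have $\sum_j\varphi_{b,j}=(\nu+1)\epsilon>0$. When the constants are set to zero, the inequalities $\varphi_{b,0},\dots,\varphi_{b,\nu}\le0$ on this branch force $y=y'$ and $y''=0$. Hence all variables vanish. This proves (a).

Suppose that a subsystem omits the $i$-th pair. Then each of its branches contains the point $(te^i,te^i,0)$ for large $t$, so all its branches are consistent.

Suppose instead that a proper subsystem contains all pairs. If it omits $\varphi_{b,j}$, take the point at which all terms of $\delta_b$ vanish and $(y-y'-b,y'')=\zeta^j$. The remaining coordinate of each pair is at least $1/2$. Thus $\delta_{b'}\ge1/2$ for $b'\ne b$, and (10) gives

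$$\varphi_{b',i}\le\tfrac12+\ell_i(b-b',0)-\tfrac12(4m+1)\le0.$$

Also $\varphi_{b,i}=0$ for $i\ne j$, so branch $b$ is consistent. In particular, the subsystem is consistent. Moreover, a branch $b$ can be inconsistent only if all of $\varphi_{b,0},\dots,\varphi_{b,\nu}$ are present, and its cone is then $\{0\}$. This proves (b). □

With $d=n-1$, Lemma 4.2 shows that both numbers in Theorem 3.1 are best possible. Since halfspaces are complementarity sets, the Helly number of complementarity sets in $\mathbb R^d$ is exactly $2^d+d$.

The lift of $\Sigma$ has solution set $\{0\}$ and residual $O(z^2)$ along the $z$-axis. It therefore has no error bound, whereas all its proper subsystems do. So both numbers in the definition of a small subsystem are best possible in Theorem 3.2. For the optimality conditions, we obtain the following.

**Theorem 4.3** *Let $n\ge1$ and $m\ge0$. Each of the following occurs for some problem (1) in $n$ variables, with polynomial data of degree at most two, at a Pareto optimal solution $x^*$ with $m$ biactive pairs.*

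(i) *The number $r\ge1$ is prescribed arbitrarily, the* MOPEC-EBCQ$(N+\mu-1)$ *holds, and $x^*$ is not proper Pareto W-stationary.*

(ii) *$r=N$, the* MOPEC-EBCQ *of every order holds, and the* MOPEC-ACQ *fails.*

(iii) *$r=1$, the point $x^*$ is B-stationary, and the subsystem $T_1$ in Theorem 4.2 must have $N+\mu$ members.*

*If $n>2m$, the failure in* (i) *also occurs with $r=N+1$ and linear constraint functions satisfying the* MPEC-LICQ.

*Proof* Let $\Sigma$ be given by Lemma 4.2, and let $x^*=0$. If $m>\mu$, add $m-\mu$ pairs with $G_i=H_i\equiv0$. These change no residual or solution set.

(i) Take the lift of $\Sigma$ as the constraints, and let $f_1=\dots=f_r=z$. The origin is the only feasible point. A subsystem with fewer than $N+\mu$ members omits a member of the lift, so it has an error bound by Lemma 4.1. All constraint functions have zero $z$-derivative at the origin. Proper Pareto W-stationarity would thus give $\sum_i\sigma_i=0$, contrary to $\sigma\ge e$.

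(ii) Take the lifted pairs as the constraints and the $N$ lifted functions $\varphi_{b,j}$ as the objectives. Then $Q=\{0\}$, so the origin is Pareto optimal. Every subsystem that omits an objective has an error bound by Lemma 4.1. However, $\mathcal L(\mathcal A)$ contains the $z$-axis.

(iii) Take as the constraints the system $\Sigma$ with each constant $\gamma_c$ replaced by $\gamma_cz$, and minimize $-z$. This system equals its linearization. It has no solution with $z>0$, while every proper subsystem has a solution with $z=1$.

Finally, let $n>2m$. Use the second construction in (ii) and add the objective $z$. The only constraints are $\min\{y_i,y_i'\}=0$, whose components have linearly independent gradients. Again $Q=\{0\}$, and Lemma 4.1 gives the MOPEC-EBCQ$(N+\mu-1)$. Only the added objective has a nonzero $z$-derivative at the origin, so its multiplier must vanish. □

We close by showing that the error bound in Definition 3.1 cannot be replaced by the Abadie condition $\mathcal T(X_S;x^*)=\mathcal L(S)$, whatever the order.

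*Example 4.1* For an integer $s\ge1$, consider the problem in $\mathbb R^2$

$$\min\ z\quad\text{s.t.}\quad y\ge0,\quad y\le sz^2,\quad z^4-(y-jz^2)^2\le0\quad(j=0,\dots,s).$$

Every number in $[0,s]$ is at distance less than one from some $j$. Hence the origin is the only feasible point. It is not W-stationary, since every constraint has zero $z$-derivative there.

Nevertheless, every proper subsystem of the constraints satisfies the Abadie condition. If it contains both bounds on $y$, it omits some index $j$. Its solution set then contains the parabola $y=jz^2$, and its linearized cone is the $z$-axis. If it omits a bound, every direction with $y\ne0$ in its linearized cone is a feasible direction, and these directions are dense in that cone.

## 5 Conclusions

For a continuously differentiable MOPEC with $n$ variables and $m$ biactive pairs, error bounds are controlled by subsystems with at most $2^\mu(n-\mu)+\mu$ members, where $\mu=\min\{m,n-1\}$. This is exactly the least order at which the error bound constraint qualification guarantees proper Pareto stationarity of locally Pareto optimal solutions for all such problems. The order is the same for B-, M- and W-stationarity. It does not depend on the number of objectives, and it stops growing once $m$ reaches $n-1$.

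These results reduce the size of the systems to be examined, but they do not provide a test for the error bound of an individual subsystem. We have also shown sharpness under the MPEC-LICQ only for $n>2m$. The least order under the MPEC-LICQ when $n=2m$, and the least order for convex objectives with affine constraint functions, are left open.
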